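# Dependence Envelopes: Recovering Visible Discrete Concepts from One Task Label under Unknown Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor can compress many concepts into one score. We ask whether the task label nevertheless determines the individual concept directions, and whether they can be computed. We study embeddings $X=AC+R$ with discrete concepts $C$, linearly independent directions $A$, and a residual $R$ that is independent of the concepts and label but has an unknown distribution. The concepts may be dependent, and nothing is assumed orthogonal. For binary, categorical and hierarchical concepts, we recover the directions, up to a choice of coding, from observations carrying one binary label. Under quantitative nondegeneracy and tail conditions, time and sample size are polynomial in the dimension, the conditioning, and the inverses of the accuracy and of an explicit visibility parameter. The main step is a rigidity identity for the Schwarzian derivative of the ratio of the two class generating functions. It makes a semidefinite program of constant degree tight. For every joint law of concepts and label, we also show that polynomial dependence on inverse visibility is necessary in the worst case over embeddings.

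## 1 Introduction

Pretrained embeddings are often modeled as sums of concept directions. A downstream task involves a few of these concepts, and the rest of the embedding acts as a large residual that is hard to model. Task labels are usually available when concept annotations are not. Our goal is to determine which concept directions such labels reveal, and at what cost.

The Concept Envelope Model (Anonymous, 2027) isolates the difficulty as a *prediction–preservation gap*: a subspace can be sufficient for prediction and still omit most of the relevant concepts. That paper closes the gap at the population level by covariance separation, assuming an orthogonal residual and a rank condition on the concept covariance. Its target is a subspace, so individual concepts remain mixed. Its finite-sample theorem concerns a surrogate that is given the dictionary.

For discrete concepts, **our insight is that the label cancels an independent residual, while discreteness survives the cancellation as a differential equation.** The ratio of the moment generating functions of the two classes does not involve the residual. Along a direction that reads a binary concept, this ratio is a fractional linear function of an exponential, so its Schwarzian derivative is constant. We prove a quantitative converse that needs only seven derivatives of the ratio at one point.

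**Our contributions.** All results concern a linear model with linearly independent concept directions and an independent residual. First, we give an algorithm that recovers binary, categorical and hierarchical concepts up to a choice of coding. It runs in polynomial time when the residual is sub-exponential and the scale, conditioning and inverse visibility are polynomial. This holds although the data may mix exponentially many translates of an unknown distribution. Second, we show that the noise-free law of all concepts linked to the label by dependence is identified up to translation, with no tail assumption. Third, we prove a sample lower bound in terms of visibility, for every law of concepts and label. Within the model class, worst-case recovery from polynomially many samples therefore implies recovery in polynomial time.

**Relation to prior work.** Envelopes were defined through covariance by Cook et al. (2010) and through independence by Ma et al. (2024). Both separate a subspace from its orthogonal complement. Our residual may overlap the concept span, and we resolve directions inside that span. In exchange, we require discrete concepts. Other identification results allow continuous latent variables but use many tasks or environments (Lachapelle et al., 2023; Rajendran et al., 2024; Xu et al., 2026).

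On the algorithmic side, the closest work is Jaffe et al. (2018). They learn dependent binary factors without labels under spherical Gaussian noise, in time that is in general exponential in the number of factors. Noiseless binary factorization is tractable under a quadratic nondegeneracy condition (van der Veen, 1997; Kueng & Tropp, 2019), and we use a quantitative form of that condition. Independent sources can be recovered under Gaussian noise of unknown covariance (Arora et al., 2012). Contrastive cumulant methods remove a background using paired views or independent sources (Ge & Zou, 2016; Wang et al., 2024). Gassiat et al. (2022) remove unknown noise that splits into independent coordinate blocks. We know of no earlier polynomial-time guarantee that combines generally dependent discrete factors with a nonparametric residual.

Several tools are borrowed. Coprimality underlies multichannel blind identification (Xu et al., 1995). Differentiating a generating function at a random point appears in Fourier PCA (Goyal et al., 2014). We use the sum-of-squares approach to learning (Barak et al., 2015) and its connection with two-level polytopes (Gouveia et al., 2010). Our rounding combines random linear objectives, as in Kueng & Tropp (2019), with barycentric spanners (Awerbuch & Kleinberg, 2008). For the classical Schwarzian calculus, see Ovsienko & Tabachnikov (2005).

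## 2 Dependence Envelope

Let $X\in\mathbb R^d$ be an embedding and $Y\in\{0,1\}$ a nonconstant label.

**Model.** A *concept model* is a representation

$$X=AC+R,\qquad C\in\{0,1\}^s,\qquad R\text{ independent of }(C,Y),\tag{1}$$

where $A$ has full column rank and $\operatorname{Cov}(C)$ is nonsingular. The residual may contain any number of further features, in any directions.

Call $J\subseteq[s]$ *removable* if $C_J$ is independent of $(Y,C_{J^c})$. A union of removable sets is removable, and its contribution can be absorbed into $R$. The *dependence envelope* is the complement of the largest removable set. A model is *reduced* if its envelope is $[s]$.

**Concept polytopes.** Let $\Omega\subseteq\{0,1\}^s$ be the set of logically possible configurations, with full-dimensional convex hull. It is *two-level* if each facet is the zero set of an affine function taking exactly the values $0$ and $1$ on $\Omega$. We call these functions *atoms*. They are the elementary yes-or-no concepts, as Section 3 illustrates.

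Any $s$ atoms with linearly independent gradients give an *atom coding* $C^\sharp=(f_1(C),\dots,f_s(C))$. Its *loading matrix* $A^\sharp$ is defined by $AC=A^\sharp C^\sharp+\text{constant}$. Since $R$ absorbs constants, the data cannot distinguish these codings.

**Population criterion.** For $i\in\{0,1\}$, define

$$P_i(t)=\mathbb E\big[e^{t^\top C}\mathbf 1\{Y=i\}\big],\qquad K_i=\log P_i,\qquad \Psi=K_1-K_0,\qquad K=\tfrac12(K_0+K_1).$$

The residual cancels from the class contrast:

$$\Psi_X(\theta):=\log\frac{\mathbb E[Ye^{\theta^\top X}]}{\mathbb E[(1-Y)e^{\theta^\top X}]}=\Psi(A^\top\theta),\tag{2}$$

whenever the expectations are finite. Write $D_u$ for the derivative in direction $u$. Where $D_u\Psi\ne0$, set

$$\mu_u=-\frac{D_u^2\Psi}{2D_u\Psi},\qquad S_u=D_u\mu_u+\mu_u^2+\tfrac14(D_u\Psi)^2.\tag{3}$$

Then $-2S_u$ is the Schwarzian derivative of $e^\Psi$ along $u$.

Let $f$ be affine with gradient $\lambda$ and $f(C)\in\{0,1\}$. The tilted class probabilities $m_i=f(\nabla K_i)$ satisfy $D_\lambda m_i=m_i(1-m_i)$ and $D_\lambda\Psi=m_1-m_0$. Substitution in (3) gives

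$$\mu_\lambda=f(\nabla K)-\tfrac12,\qquad S_\lambda=\tfrac14.\tag{4}$$

The second equation holds whatever the dependence among the concepts. Our estimator searches for the directions that satisfy it.

**Visibility.** For such an $f$, and an independent copy $(\tilde C,\tilde Y)$ of $(C,Y)$, put

$$W_f(t)=\tfrac12\mathbb E\Big[\{f(C)-f(\tilde C)\}(Y-\tilde Y)e^{t^\top(C+\tilde C)}\Big]=\sum_{\alpha\in\mathbb N^s}w_\alpha t^\alpha .$$

Expanding the expectation shows that

$$W_f=P_0P_1D_\lambda\Psi,\qquad |w_\alpha|\le 2^{|\alpha|}/\alpha!.\tag{5}$$

Given a scale parameter $M$, the *visibility* of $f$ is

$$\gamma_f=\max_\alpha M^{-|\alpha|}|w_\alpha|.$$

The term $\alpha=0$ gives $\gamma_f\ge|\operatorname{Cov}(f(C),Y)|$. The other terms measure dependence on the label through interactions with other concepts.

**Estimator.** The inputs are the observations, $M$, a lower bound $\gamma\in(0,1]$ on the visibility of every atom, and an accuracy $\varepsilon$. Put $N=M/\gamma$ and $\xi=(\varepsilon/N)^{\kappa_1}$. The numbers $\ell,\kappa_0,\kappa_1$ are sufficiently large absolute constants, chosen in that order.

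**Algorithm 1.**

1. Draw $\theta$ uniformly from the ball of radius $M^{-6}$ in $\mathbb R^d$. Estimate the derivatives of $\Psi_X$ at $\theta$ of orders one to seven, replacing expectations by sample means.
2. Unfold the first three derivative tensors into one matrix with $d$ rows. Let $\widehat U$ collect its left singular vectors with singular value above $N^{-74}/2$.
3. Form (3) for $\Phi(\vartheta)=\Psi_X(\theta+\widehat U\vartheta)$. Treat $u$ as an indeterminate and write $z$ for $1/D_u\Phi$. At $\vartheta=0$, the expressions
$$zD_u\Phi-1,\qquad S_u-\tfrac14,\qquad \partial_\vartheta^\alpha S_u\quad(1\le|\alpha|\le4)\tag{6}$$
are polynomials in $(u,z)$. Hats denote their estimates.
4. Consider linear functionals $\Lambda$ on polynomials of degree at most $2\ell$ such that
$$\Lambda(h^2)\ge0,\qquad |\Lambda(m)|\le N^{\kappa_0},\qquad \Lambda(\widehat q^{\,2})\le\sqrt\xi,\qquad |\Lambda(\tfrac12+\widehat\mu_u)-1|\le\sqrt\xi\tag{7}$$
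for all $h$ of degree at most $\ell$, all monomials $m$, and all $q$ in (6). Let $\widehat{\mathcal Q}$ be the set of vectors $\Lambda(u)$. Optimize linear functions over it, as specified in Lemma 5, to obtain a basis $\widehat v_1,\dots,\widehat v_s$.
5. Let $\widehat Z$ have columns $\widehat v_j/(2\widehat S_{\widehat v_j}^{1/2})$. Return $\widehat A=\widehat U\widehat Z^{-\top}$.

## 3 Examples

### 3.1 Concept Structures

**Binary attributes.** For $\Omega=\{0,1\}^s$, the atoms are $c_j$ and $1-c_j$. A loading matrix gives every concept direction, with its length, up to sign and order.

**Categorical concepts.** A concept such as the day of the week occupies a simplex (Park et al., 2025). Several such concepts occupy a product of simplices, whose atoms are the level indicators. A loading matrix gives, for each concept, the displacements from one reference level to all its other levels.

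**Hierarchies.** Implications such as "dog implies animal" define an order polytope, which is two-level (Stanley, 1986). In this example the atoms are "dog", "animal but not dog" and "not animal".

### 3.2 Concepts That Prediction Can Miss

**A score that mixes many concepts.** Let $Y$ be the majority of $s$ independent fair bits, with $s$ odd. Since $\operatorname{Cov}(C)=I/4$, the covariance envelope of the predictive direction is one-dimensional, even with orthonormal $A$ and an orthogonal residual. However, $\operatorname{Cov}(C_j,Y)\ge1/(4\sqrt{2s})$, so all $s$ concepts have inverse-polynomial visibility.

**Backgrounds and interactions.** If $Y=C_1$ and a background attribute $C_2$ is correlated with $C_1$, then $C_2$ is visible although the labeling rule ignores it. If $Y$ is the parity of two independent fair bits, neither bit is correlated with $Y$. Each still has visibility at least $1/(8M)$, through a first-order coefficient of $W_f$.

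## 4 Theoretical Analysis

We first state the recovery guarantee. We then identify its target and show that its dependence on visibility cannot be removed.

### 4.1 Recovery in Polynomial Time

Appendix A.1 gives three conditions with a common parameter $M\ge100d^2$. The first asks for a two-level $\Omega$ with at most $M$ facets. The second asks that both classes occur and that the law of $C$ be nondegenerate for linear and quadratic functions on $\Omega$. The third bounds the singular values of $A$ and the exponential tail of $\|R\|$.

**Theorem 1** (Concept recovery from one label)**.** *In model (1), assume Conditions 1–3, and suppose every atom has visibility at least $\gamma\in(0,1]$. For $\varepsilon\in(0,1)$, Algorithm 1 uses*

$$\left(\frac{M}{\gamma\varepsilon}\right)^{O(1)}$$

*time and i.i.d. observations of $(X,Y)$. With probability at least $0.9$, it returns a $d\times s$ matrix satisfying*

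$$\|\widehat A-A^\sharp\|_{\mathrm{op}}\le\varepsilon,$$

*where $A^\sharp$ is the loading matrix of an atom coding. The exponent is an absolute constant.*

The algorithm is not given $s$, $\Omega$, the labeling rule, or the law of $C$ or $R$. The proof shows that $\widehat{\mathcal Q}$ approximates the whole polar body of the concept polytope. The vertices of that body correspond to the atoms, so the possibly exponential list of configurations is never enumerated.

### 4.2 The Boundary of Recovery

At the population level, neither Conditions 1–3 nor any moment of $R$ is needed.

**Theorem 2** (Identification of the envelope)**.** *If two reduced concept models give the same law of $(X,Y)$, then they give the same law of $(AC,Y)$, up to a translation of $AC$. In a reduced model, every nonconstant affine $f$ with $f(C)\in\{0,1\}$ has positive visibility.*

The next result applies to each joint law of concepts and label separately.

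**Theorem 3** (Visibility is necessary)**.** *Fix any law of $(C,Y)$ allowed in (1) and a nonconstant affine $f$ with $f(C)\in\{0,1\}$. Let $d>s$ and $M\ge100d^2$. There are two choices of $(A,R)$ satisfying Condition 3 whose concept spans have largest principal angle $\pi/4$, while their laws of $(X,Y)$ have total variation distance at most $5\gamma_f^{1/4}$.*

*Consequently, estimating the projector onto $\operatorname{span}(A)$ to operator-norm error $1/3$, with probability at least $2/3$ under both choices, requires at least $\gamma_f^{-1/4}/15$ observations. It is impossible if $\gamma_f=0$.*

Consider a sequence of laws satisfying Conditions 1–2, with $d>s$ and $M$ polynomial in $d$. Theorems 1 and 3 give a dichotomy. If the least visibility of an atom is inverse polynomial, all directions can be recovered in polynomial time. Otherwise, no estimator recovers even their span from polynomially many observations, uniformly over Condition 3.

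## 5 Discussion

Under the stated conditions, one binary task closes the prediction–preservation gap and separates the individual concepts. The label need not use a concept in order to reveal it. It supplies two distributions that share a residual, and discreteness determines what remains after that residual cancels.

The guarantee has limits. Its exponent is large and has not been optimized, and we make no claim about practical running time. It depends on the least visible atom; recovering strong concepts at a cost independent of weak ones remains open. Continuous activation magnitudes and linearly dependent active directions are not covered. Independence of the residual is a substantive assumption, although the proof tolerates sufficiently small inverse-polynomial errors in the derivatives from Step 1. Finally, the recovered directions still need names, and dependence on the label does not imply a causal role.

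## A Proofs

### A.1 Conditions for Theorem 1

Throughout, $M\ge100d^2$.

**Condition 1** (Concept polytope)**.** *$C$ takes values in a two-level set $\Omega\subseteq\{0,1\}^s$ whose convex hull has at most $M$ facets. The coordinates of $C$ are atoms.*

**Condition 2** (Nondegeneracy)**.** *Both classes have probability at least $1/M$, and $\operatorname{Cov}(C)\succeq I/M$. Every polynomial $h$ of degree at most two satisfies*

$$\max_{c\in\Omega}|h(c)|\le M\{\mathbb E h(C)^2\}^{1/2}.$$

**Condition 3** (Scale and tails)**.** *The singular values of $A$ lie in $[1/M,M]$, and $\mathbb E e^{\|R\|/M}\le2$.*

The last sentence of Condition 1 is a choice of coding. Condition 2 permits substantial dependence. For binary or categorical concepts, suppose each pair takes each pair of values with conditional probability at least $\eta$ given the others. This covers Ising models whose total interaction at each node, including the field, is at most a constant. Then the requirements on $C$ hold whenever $M\ge9s^2/\eta$.

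To see this, normalize $\mathbb Eh(C)^2=1$. For each pair of concepts, some value of the others makes $|h|\le\eta^{-1/2}$ at all values of the pair. Second differences bound the interaction coefficients by $4\eta^{-1/2}$. First differences then bound the linear coefficients by $6s\eta^{-1/2}$, so $\max_\Omega|h|\le9s^2\eta^{-1/2}$. For affine $h$, the same argument gives $\operatorname{Cov}(C)\succeq\eta I/(4s)$.

### A.2 Proof of Theorem 1

Call a quantity *bounded* if its magnitude is at most $N^\kappa$, and *small* if it is at most $N^\kappa\xi^{1/\kappa}$. Here $\kappa$ is an absolute constant that may change between occurrences and does not depend on $\kappa_1$. Choosing $\kappa_1$ last puts every small quantity below any required fixed power of $\varepsilon/N$.

*Proof.* By Lemma 1, with probability at least $0.96$, every atom gradient $\lambda_f$ satisfies

$$|D_{\lambda_f}\Psi(A^\top\theta)|\ge N^{-69}.\tag{8}$$

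Fix such a $\theta$. Each derivative in Step 1 is a fixed polynomial in the ratios

$$\frac{\mathbb E[X^\alpha e^{\theta^\top X}\mathbf 1\{Y=i\}]}{\mathbb E[e^{\theta^\top X}\mathbf 1\{Y=i\}]},\qquad |\alpha|\le7.$$

By Conditions 2–3, the integrands have bounded second moments and the denominators are at least $1/(4M)$. Chebyshev's inequality and a union bound show that $N^{O(1)}\xi^{-2}$ observations estimate all these derivatives to error $\xi$, with probability at least $0.99$.

From now on, work under the law reweighted by $e^{\theta^\top X}$. This preserves (1) and moves the base point of $\Psi$ from $A^\top\theta$ to zero. The law of $(C,Y)$ changes by a density between $1/2$ and $2$, so Condition 2 holds with $2M$ in place of $M$.

The population matrix in Step 2 has range contained in $\operatorname{span}(A)$. By (8), Lemma 2 and Condition 3, its $s$th singular value is at least

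$$M^{-3}\cdot\frac{N^{-69}}{2\sqrt s}\cdot\frac1{2M}\ge N^{-74}.$$

By singular-value and singular-subspace perturbation bounds, $\widehat U$ has exactly $s$ columns, and $\widehat U\widehat U^\top$ is within a small error of the projector onto $\operatorname{span}(A)$. Hence $B=\widehat U^\top A$ has singular values in $[1/(2M),M]$. Up to an additive constant, $\Phi(\vartheta)=\Psi(B^\top\vartheta)$ exactly. Its estimated derivatives have error at most $d^{7/2}\xi$.

Put $\bar c=\nabla K(0)$, the average of the two class means. For every atom, Condition 2 gives $\|\lambda_f\|\le\sqrt M$ and

$$1\ge f(\bar c)\ge\tfrac12\mathbb Ef(C)=\tfrac12\mathbb Ef(C)^2\ge1/(4M^2).$$

Thus $\bar c$ is interior to the concept polytope. By polarity,

$$\mathcal Q=\{v:\ 1+v^\top B(c-\bar c)\ge0\text{ for all }c\in\Omega\}$$

is a polytope with vertices

$$v_f=u_f/f(\bar c),\qquad u_f=B^{-\top}\lambda_f,$$

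one for each atom. It contains the centered ball of radius $\rho_0=M^{-2}$ and lies in that of radius $\rho_1=M^4$.

By Lemmas 4 and 5, with probability at least $0.99$, Step 4 returns vectors within a small distance of vertices $v_{f_1},\dots,v_{f_s}$ whose matrix has a bounded inverse.

Since $S_u$ is homogeneous of degree two in $u$, (4) gives $u_f=v_f/(2S_{v_f}^{1/2})$. Also $S_{v_f}\ge1/4$ and $|D_{v_f}\Phi|\ge N^{-69}$. Therefore $\widehat Z$ is within a small error of $Z=B^{-\top}L$, where $L$ has columns $\lambda_{f_j}$, and $Z^{-1}$ is bounded.

The corresponding atom coding has loading matrix $A^\sharp=AL^{-\top}=AB^{-1}Z^{-\top}$, which is bounded. Finally,

$$\widehat UZ^{-\top}=\widehat U\widehat U^\top A^\sharp,$$

so $\widehat A-A^\sharp$ is small. Every step takes polynomial time, and the total failure probability is at most $0.06$. ∎

**Lemma 1** (A random tilt exposes every atom)**.** *Under the assumptions of Theorem 1, and for the original law, (8) holds for all atoms with probability at least $0.96$.*

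*Proof.* Let $k$ be the least positive integer with $M^{-k}\le\gamma$, so that $M^{-k}\ge1/N$. Fix an atom. Some coefficient satisfies $|w_\alpha|\ge M^{|\alpha|-k}$, and (5) forces $|\alpha|\le2k$. Let $p$ be the Taylor polynomial of $W_f$ of degree $n=17k$.

A polynomial of degree at most $n$ that is at most one in magnitude on $[-1,1]^s$ has all coefficients at most $\{6(s+1)\}^n\le M^n$. Indeed, its tensor Chebyshev expansion has at most $(s+1)^n$ terms, with coefficients at most $2^n$. Each basis polynomial has monomial coefficients at most $3^n$.

The image under $A^\top$ of the sampling ball $\mathcal B$ contains $[-M^{-8},M^{-8}]^s$. It follows that

$$\sup_{\theta\in\mathcal B}|p(A^\top\theta)|\ge M^{-n}M^{-k}M^{-16k}=M^{-2n}.$$

The inequality of Brudnyi & Ganzburg (1973) states that, for a convex body $\mathcal B\subset\mathbb R^d$, a subset $E$ of positive measure, and a real polynomial $h$ of degree at most $n$,

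$$\sup_{\mathcal B}|h|\le\big(4d\,|\mathcal B|/|E|\big)^n\sup_E|h|.$$

Hence $|p(A^\top\theta)|\ge M^{-4n}$ except with probability $4d/M^2$.

On $\mathcal B$ we have $2\|A^\top\theta\|_1\le M^{-4}/2$. By (5), the Taylor remainder is at most $M^{-4n-4}$. Also $P_0P_1\le1$ there. Thus

$$|D_{\lambda_f}\Psi(A^\top\theta)|\ge M^{-68k}/2\ge N^{-69}.$$

A union bound over at most $M$ atoms gives failure probability at most $4d/M\le0.04$. ∎

**Lemma 2** (Three derivatives determine the span)**.** *Suppose $\eta=\min_j|\partial_j\Psi(0)|>0$. For $v\in\mathbb R^s$, define $E(v)\ge0$ by*

$$E(v)^2=|D_v\Psi|^2+\|\nabla D_v\Psi\|^2+\|\nabla^2D_v\Psi\|_F^2,$$

*with derivatives taken at zero. Then $E(v)\ge\eta\|\operatorname{Cov}(C)v\|/(2\sqrt s)$.*

*Proof.* Let $\Sigma_i=\operatorname{Cov}(C\mid Y=i)$. Because $C_j^2=C_j$,

$$\partial_jD_vK_i=(\Sigma_iv)_j,\qquad \partial_j^2D_vK_i=(1-2\partial_jK_i)(\Sigma_iv)_j.$$

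Subtracting the two classes gives, for either $i$,

$$2(\partial_j\Psi)(\Sigma_iv)_j=(1-2\partial_jK_{1-i})\,\partial_jD_v\Psi-\partial_j^2D_v\Psi.$$

Therefore $\|\Sigma_iv\|\le E(v)/\eta$. With class probabilities $\pi_i$,

$$\operatorname{Cov}(C)v=\pi_0\Sigma_0v+\pi_1\Sigma_1v+\pi_0\pi_1(D_v\Psi)\nabla\Psi.$$

The claim follows from $\|\nabla\Psi\|\le\sqrt s$ and $\eta\le1$. ∎

The next lemma is the main step. It involves only two variables, which is why the degree of the relaxation does not grow with $s$.

**Lemma 3** (Schwarzian rigidity)**.** *Consider the ring generated over $\mathbb Q$ by the partial derivatives of a formal function $\psi(x,y)$ and by $1/\psi_x$ and $1/\psi_y$. Let $S$ and $T$ be the expression $S_u$ in (3) for $\psi$, along $x$ and $y$ respectively. Put*

$$\omega=\psi_y/\psi_x,\qquad r=(\log\omega)_{xy}.$$

*Let $\mathcal I_k$ be the ideal generated by the partial derivatives of $S$ and $T$ of orders one to $k$. Then $r^3\in\mathcal I_4$, and fixed powers of $r_x$ and $r_{xx}$ also belong to $\mathcal I_4$.*

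*Proof.* Put $p=\omega_x/\omega$ and $q=\omega_y/\omega$, so that $r=p_y=q_x$. With $F=e^\psi$, the ratios $m=F_{xx}/F_x$ and $n=F_{yy}/F_y$ lie in the ring and satisfy

$$-2S=m_x-m^2/2,\qquad -2T=n_y-n^2/2.$$

Differentiating $F_y=\omega F_x$ gives

$$m_y=\{\omega(p+m)\}_x,\qquad n=q+\omega(p+m).\tag{9}$$

Define

$$I=\omega^2(p_x+p^2/2-2S),\qquad H=-q_y+q^2/2-2T.$$

We have three exact identities:

$$H-I=\omega r,\qquad I_x=-2\omega S_y,\qquad H_y=2qH-2\omega T_x.\tag{10}$$

The first follows by substituting (9) into $n_y-n^2/2$. For the second, (9) gives

$$-2S_y=\omega_{xxx}-4S\omega_x-2\omega S_x,$$

and we differentiate $I=\omega\omega_{xx}-\omega_x^2/2-2S\omega^2$. The third is the second with $x$ and $y$ exchanged, which sends $\omega$ to $1/\omega$ and $I$ to $H/\omega^2$.

Write $\equiv_k$ for equality modulo $\mathcal I_k$. Differentiating a congruence raises $k$ by one. Set

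$$g=(\omega r)_x=\omega(r_x+pr),\qquad G=\omega g.$$

By (10), $I_x\equiv_10$ and $H_x\equiv_1g$. Differentiating the definitions of $I$ and $H$ then gives

$$I_y\equiv_1 2qI+G,\qquad r_y\equiv_1qr-g.$$

Equating the mixed derivatives of $I$, and then those of $H$, yields

$$G_x\equiv_2-2rI,\qquad g_y\equiv_22rH+2qg.\tag{11}$$

In particular, $G_y\equiv_22\omega rH+3qG$. Differentiate once more:

$$(G_x)_y\equiv_3 2gI-6qrI-2rG,\qquad (G_y)_x\equiv_3 2gH-6qrI+5rG.$$

The difference of the right sides is $2g(H-I)+7rG=9rG$. Hence $rG\equiv_30$ and $rg\equiv_30$. Differentiating these two congruences gives

$$0\equiv_4(rG)_x\equiv_4g^2-2r^2I,\qquad 0\equiv_4(rg)_y\equiv_4-g^2+2r^2H.$$

Their sum is $2\omega r^3\equiv_40$, so $r^3\in\mathcal I_4$.

The first of the two also puts $g$, and hence $r_x$, in the radical of $\mathcal I_4$. Finally,

$$G_x=\omega^2\{r_{xx}+3pr_x+(p_x+2p^2)r\},$$

so (11) puts $r_{xx}$ in the radical as well. ∎

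To interpret $r$, take $\psi(x,y)=\Psi(t+xv+ye_j)$ and define $\nu=D_vK-\mu_v$. By (4), $T=1/4$ and $\psi_{yy}/\psi_y=1-2\partial_jK$. Since $\psi_{xx}/\psi_x=-2\mu_v$,

$$r=(\psi_{yy}/\psi_y)_x-(\psi_{xx}/\psi_x)_y=-2\partial_j\nu.\tag{12}$$

A constant Schwarzian along $v$ thus forces $\mu_v$, which depends only on the class contrast, to equal the noise-free quantity $D_vK$ up to a constant.

**Lemma 4** (Tightness of the relaxation)**.** *On the events for Steps 1–2 in the proof of Theorem 1,*

$$\mathcal Q\subseteq\widehat{\mathcal Q}\subseteq(1+\delta)\mathcal Q$$

*for a small $\delta$. A linear function of norm at most two can be maximized over $\widehat{\mathcal Q}$ to error $\xi$ in polynomial time.*

*Proof.* For an atom $f$, put $z_f=1/D_{u_f}\Phi(0)$ and define

$$\Lambda_f(h)=h(u_f,z_f)/f(\bar c).$$

The point $(u_f,z_f)$ is bounded. By (4), it annihilates every polynomial in (6), and $\Lambda_f(\frac12+\mu_u)=1$. The estimated polynomials have coefficient errors at most $N^{O(1)}\xi$. For large $\kappa_0$, $\Lambda_f$ therefore satisfies (7), even with the three upper bounds halved. Since $\Lambda_f(u)=v_f$, convexity gives $\mathcal Q\subseteq\widehat{\mathcal Q}$.

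Add to $\Lambda_f$ a sufficiently small inverse-polynomial multiple of the standard Gaussian moment functional. At fixed degree, the Gaussian moment matrix has a bounded inverse, as the Hermite expansion shows. The feasible set therefore contains a ball of inverse-polynomial radius. It also has polynomial dimension and diameter. The ellipsoid method then finds a feasible $\xi$-optimal point in polynomial time (Grötschel et al., 1988).

For the other inclusion, fix a feasible $\Lambda$ and write $\|h\|_\Lambda=\Lambda(h^2)^{1/2}$. All polynomials below have bounded coefficients and degrees at most an absolute constant. We take $\ell$ above all these degrees. By (7), their seminorms are bounded. Call $h$ *negligible* if $\|h\|_\Lambda$ is small.

The triangle inequality and the Cauchy–Schwarz bounds

$$\|hk\|_\Lambda^2\le\|h\|_\Lambda\|hk^2\|_\Lambda,\qquad \|h\|_\Lambda^2\le\|h^2\|_\Lambda\|1\|_\Lambda$$

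give three rules:

- A sum of boundedly many negligible polynomials is negligible.
- A multiple of a negligible polynomial is negligible.
- If a fixed power of $h$ is negligible, then so is $h$.

Every polynomial in (6) is negligible. In particular, a fixed identity involving $1/D_u\Phi$ may be used with $z$ in its place, because the two sides then differ by a multiple of $zD_u\Phi-1$.

Put $v=B^\top u$ and $D=D_v$. Write $\mu,S$ for (3) formed from $\Psi$ along $v$, and $\nu=DK-\mu$. At the base point, $\mu$ and $S$ agree with $\mu_u$ and $S_u$ formed from $\Phi$.

Apply Lemma 3 to $\psi(x,y)=\Psi(xv+ye_j)$ at zero. The derivatives of $\psi$ are polynomials in $u$ with bounded coefficients, and $1/\psi_y$ is bounded by (8). The derivatives of $T$ vanish identically. The derivatives of $S$ of orders one to four are combinations of (6), by the chain rule and the boundedness of $B^{-1}$.

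Lemma 3, the three rules and (12) now show that $\partial_j\nu$, $D\partial_j\nu$ and $D^2\partial_j\nu$ are negligible at zero. Multiplying by $v_j$ and summing over $j$,

$$D\nu(0),\quad D^2\nu(0),\quad D^3\nu(0)\quad\text{are negligible.}\tag{13}$$

Since $DK_i-\nu=\mu\pm D\Psi/2$, definition (3) gives $(D-\nu)^2P_i=SP_i$. Applying the operator $D-\nu$ twice more gives

$$(D-\nu)^4P_i=S^2P_i+2(DS)(D-\nu)P_i+(D^2S)P_i.$$

Evaluate both identities at zero and divide by $P_i(0)$. By (13), their left sides differ negligibly from the second and fourth moments of $v^\top C-\nu(0)$ in class $i$. By (6), their right sides differ negligibly from $1/4$ and $1/16$. Averaging over the classes shows that

$$\mathbb E\Big[\big\{(v^\top C-\nu(0))^2-\tfrac14\big\}^2\Big]\tag{14}$$

is a negligible polynomial in $(u,z)$.

For $c\in\Omega$, put

$$\varphi_c=\tfrac12+v^\top c-\nu(0)=\tfrac12+\mu_u+u^\top B(c-\bar c),\qquad h(c)=\Lambda(\varphi_c^2-\varphi_c).$$

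The function $h$ is quadratic in $c$, and

$$\mathbb Eh(C)^2\le\Lambda(1)\,\Lambda\big(\mathbb E(\varphi_C^2-\varphi_C)^2\big).$$

The right side is small by (14). Condition 2 then makes $\max_\Omega|h|$ small. Positivity gives

$$\Lambda(\varphi_c)=\Lambda(\varphi_c^2)-h(c)\ge-\max_\Omega|h|.$$

By (7), $\Lambda(\frac12+\mu_u)-1$ is small. Hence $1+\delta+\Lambda(u)^\top B(c-\bar c)\ge0$ on $\Omega$, for a small $\delta$ independent of $\Lambda$. This says that $\Lambda(u)\in(1+\delta)\mathcal Q$. ∎

**Lemma 5** (Rounding)**.** *Under the conclusion of Lemma 4, a polynomial-time procedure returns an $s\times s$ matrix with bounded inverse. With probability at least $0.99$, each column is within a small distance of a vertex of $\mathcal Q$.*

*Proof.* A *query* at a unit vector $g_0$ draws $\zeta$ uniformly from $[-b,b]^s$, where $b=M^{-7}$. It returns a $\xi$-maximizer $\widehat v$ of $g^\top v$ over $\widehat{\mathcal Q}$, where $g=g_0+\zeta$. By Lemma 4,

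$$\|\widehat v\|\le2\rho_1,\qquad g_0^\top\widehat v\ge\rho_0-3\rho_1\|\zeta\|-\xi\ge\rho_0/2.$$

Moreover, $\widehat v/(1+\delta)$ is a $\delta'$-maximizer over $\mathcal Q$, for a small deterministic $\delta'>0$.

Let $\sigma$ be the support function of $\mathcal Q$. For $\tau>0$, every $\delta'$-maximizer $v$ satisfies $\sigma(g\pm\tau e_j)\ge\sigma(g)-\delta'\pm\tau v_j$. The $j$th coordinates of all such points therefore lie in an interval of length

$$\frac{\sigma(g+\tau e_j)+\sigma(g-\tau e_j)-2\sigma(g)+2\delta'}{\tau}.$$

Since $\sigma$ is $\rho_1$-Lipschitz, integration over $\zeta_j$ bounds the expected length by $\rho_1\tau/b+2\delta'/\tau$. This is small for $\tau=\sqrt{\delta'}$. Some exact maximizer is a vertex, so the expected distance from $\widehat v$ to the vertex set is small.

Start with $V=(\rho_0/8)I$. While some row $\beta_j^\top$ of $V^{-1}$ has norm above $4/\rho_0$, query at $\beta_j/\|\beta_j\|$ and replace column $j$ by the answer. Each replacement multiplies $|\det V|$ by $\beta_j^\top\widehat v>2$. By Hadamard's inequality, there are at most $s\log_2(16\rho_1/\rho_0)$ replacements.

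At termination, $\|V^{-1}\|_{\mathrm{op}}\le4\sqrt s/\rho_0$. Every column has norm at least $\rho_0/4$, so no initial column survives. Markov's inequality and a union bound over the queries finish the proof. ∎

### A.3 Proof of Theorem 2

*Proof.* The functions $P_0,P_1$ are multi-affine polynomials in $z_j=e^{t_j}$. Suppose they have a nonconstant common factor, involving exactly the variables in $J$. Degrees in each variable add under multiplication, so both cofactors involve only variables outside $J$. Comparing coefficients factors the probability mass function of $(C,Y)$ and shows that $J$ is removable. Thus $P_0$ and $P_1$ are coprime in a reduced model.

If $\partial_j\Psi$ vanished identically, then $P_0\partial_{z_j}P_1=P_1\partial_{z_j}P_0$. By coprimality, each $P_i$ would divide its own derivative, forcing both derivatives to vanish. Then $C_j=0$ almost surely, a contradiction.

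By analyticity, all the $\partial_j\Psi$ are therefore nonzero on a dense open set. Apply Lemma 2 after tilting to a point of that set. It shows that $D_v\Psi$ vanishes identically only for $v=0$. By (5), this proves the assertion about visibility.

Near zero, the characteristic function of $R$ is nonzero and cancels from the ratio of the two class characteristic functions. By analyticity, the law of $(X,Y)$ determines the function $\theta\mapsto\Psi(A^\top\theta)$. The directions along which it is constant form exactly $\ker A^\top$. A second reduced model, marked by primes, must therefore satisfy

$$A'=AL,\qquad \Psi(t)=\Psi'(L^\top t)$$

for an invertible matrix $L$.

Let $v=L^{-\top}e_k$. Applying (4) in the second model gives, on a dense open set,

$$S_v=\tfrac14,\qquad \mu_v(t)=D_v\{K'(L^\top t)\}-\tfrac12.$$

Lemma 3 and (12), applied in the first model, yield

$$\nabla D_v\{K(t)-K'(L^\top t)\}=0.$$

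Continuity extends this to all $t$. These vectors $v$ form a basis, so $K(t)-K'(L^\top t)$ is affine. The contrasts and the class probabilities agree, so there is one vector $b$ with $K_i(t)=K_i'(L^\top t)+b^\top t$ for both classes. Hence $(C,Y)$ has the law of $(LC'+b,Y')$. Multiplying by $A$ proves the theorem. ∎

### A.4 Proof of Theorem 3

*Proof.* Choose a value of $f(C)$ with probability $p\ge1/2$. Let $(C^*,Y^*)$ have the law of $(C,Y)$ conditioned on that value. Let $\tilde C,\bar C$ be copies of $C$, let $\tilde C^*$ be a copy of $C^*$, and let $G,G'\sim\mathcal N(0,MI_s)$. Take these five vectors and the two labeled pairs to be mutually independent.

We first show that

$$\operatorname{TV}\big((C+\tilde C^*+G,\,Y),\ (C^*+\bar C+G,\,Y^*)\big)\le\sqrt6\,\gamma_f^{1/4}.\tag{15}$$

Before adding $G$, let $\sigma$ be the difference of the two measures restricted to label one. The unlabeled laws agree, so their difference on label zero is $-\sigma$. Direct expansion shows that the Laplace transform of $\sigma$ is $\pm W_f/p$.

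Let $\phi$ be the density of $G$. The distance in (15) equals $\|\sigma*\phi\|_1$. Cauchy–Schwarz and the Hermite expansion give

$$\|\sigma*\phi\|_1^2\le\int\frac{(\sigma*\phi)^2}{\phi}=p^{-2}\sum_\alpha\alpha!\,w_\alpha^2M^{-|\alpha|}.$$

By (5) and the definition of visibility,

$$\alpha!\,|w_\alpha|\le2^{|\alpha|},\qquad |w_\alpha|\le\gamma_f^{1/2}(2M)^{|\alpha|/2}.$$

Since $M\ge100s^2$, it follows that

$$\|\sigma*\phi\|_1^2\le4\gamma_f^{1/2}\big(1-\sqrt{8/M}\big)^{-s}\le6\gamma_f^{1/2}.$$

This proves (15).

Let $A$ embed $\mathbb R^s$ as the first $s$ coordinates of $\mathbb R^d$. With $\lambda$ the gradient of $f$, put

$$A'=A+e_{s+1}\lambda^\top/\|\lambda\|.$$

The singular values of both matrices lie in $[1,\sqrt2]$, and their spans have largest principal angle $\pi/4$. Since $f(C^*)$ is constant, so is the vector $a=(A'-A)C^*$, and $\|a\|\le\sqrt s$. Define

$$X=A(C+\tilde C^*+G)+A'(\tilde C+G'),$$
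$$X'=A'(C+\tilde C^*+G)+A(\tilde C+G')-a.$$

Both have the form (1), with loading matrices $A$ and $A'$.

Each residual is the sum of a vector of norm at most $4\sqrt s$ and a centered Gaussian vector with mean squared norm $M(2s+1)\le M^2/50$. Using $x\le\frac14+x^2$,

$$\mathbb Ee^{\|R\|/M}\le e^{4\sqrt s/M+1/4}(1-2/50)^{-1/2}<2,$$

so Condition 3 holds in both models.

By (15), the laws of $(X,Y)$ and $(X',Y)$ are each within $\sqrt6\,\gamma_f^{1/4}$ of the law of

$$\big(AC^*+A(\bar C+G)+A'(\tilde C+G'),\ Y^*\big).$$

For $X'$, this uses the fact that $\bar C+G$ and $\tilde C+G'$ are independent and identically distributed. The two observed laws are thus within $5\gamma_f^{1/4}$ of each other.

The two projectors are at operator-norm distance $1/\sqrt2>2/3$. An estimator with the stated guarantee would distinguish the models with probability at least $2/3$ under each. With $n$ observations, this requires $1/3\le5n\gamma_f^{1/4}$. ∎
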